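# A SHORT PROOF OF UNIFORM CONSISTENCY FOR CONDITIONAL DISTRIBUTION ESTIMATES WHEN COVARIATES ARE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Chen and Müller (2012) estimate the distribution of a scalar response, given a random function, by fitting a binary regression on principal component scores at each response level. We give a short proof of their theorem that, with known scores and a suitably growing number of components, the estimate is uniformly consistent on an interval where the conditional probabilities are bounded away from 0 and 1. Under their conditions (Lipschitz inverse link, independent scores, curvature of the expected loss and decay of the coefficients) the proof yields almost sure convergence. Its ingredients are a midpoint inequality and Fatou's lemma. Consistency follows for quantiles that are unique and lie in the interval, and neither proviso can be dropped. A separate argument shows that convergence in probability needs no curvature condition if the link is continuously differentiable and all eigenvalues are positive.

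**KEY WORDS:** Binary Regression, Conditional Quantile, Fatou's Lemma, Functional Principal Components, Kullback–Leibler Divergence, Uniform Consistency.

## 1. Introduction

Predictions made from a curve are often more useful as distributions than as point forecasts. From a child's growth history, for example, one would like to know the probability of a very short adult stature. Chen and Müller (2012) approach this problem by regressing the indicator of $\{Y\le y\}$ on the predictor curve, for every level $y$, in the generalized functional linear model of Müller and Stadtmüller (2005). Their main theorem states that the fitted distribution function is uniformly consistent on an interval where the true one is bounded away from 0 and 1.

For vector covariates, this device is known as distribution regression (Foresi and Peracchi, 1995; Chernozhukov *et al.*, 2013). For functional covariates, other approaches include linear quantile regression (Cardot *et al.*, 2005; Kato, 2012), resampling of residuals (Hörmann *et al.*, 2021) and neural networks (Hu *et al.*, 2026). Dou *et al.* (2012) and Boente and Valdora (2023) obtain convergence rates that apply to a single binary response. We are not aware of a second proof of Chen and Müller's theorem. Uniformity in $y$ cannot be read off from results for a single level, because the fitted function need not be monotone.

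The original proof constructs a new link function for each level and each truncation. It then compares two expected likelihoods and their minimizers, and passes to the sample by the uniform law of large numbers of Jennrich (1969). We replace these steps by two uses of non-negativity. Since the loss is non-negative, Fatou's lemma shows that estimates cannot diverge and that their limit points have small Kullback–Leibler risk. Since this risk is non-negative and strongly convex, any two points where it is small are close.

The tools are classical. One-sided compactness arguments for likelihoods go back to Wald (1949); see also Hess (1996). Skorokhod's representation is combined with Fatou's lemma in a similar way by Dümbgen *et al.* (2011). Measuring truncation error by a divergence is standard for sieves (Wong and Shen, 1995).

Sections 2 and 3 fix the model and the estimator. Section 4 states the results. Section 5 compares the proofs and shows why the quantile assertion of the original theorem needs two provisos. Complete proofs are in the Appendix.

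## 2. The Conditional Distribution Model

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $Y$ is real and $X=\mu+\sum_{k\ge1}\xi_k\phi_k$ is the Karhunen–Loève expansion of a square integrable process. The scores $\xi_k$ are centered and uncorrelated. Their variances satisfy $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_k\lambda_k<\infty$; positivity is implicit in condition (A.4) below. Put $\xi_0=1$ and $\xi=(\xi_0,\xi_1,\dots)$. Dot products and norms are those of $\ell^2$, with finite vectors padded by zeros, so that $\|\xi\|<\infty$.

The link $g$ is a monotone bijection from $(0,1)$ to $\mathbb R$, with inverse $h$. After a change of sign we may take it to be increasing. With $Z(y)=\mathbf 1(Y\le y)$, the model is

$$F(y\mid X)=E\{Z(y)\mid X\}=h(\beta(y)\cdot\xi),\qquad \beta(y)=(\beta_0(y),\beta_1(y),\dots)\in\ell^2. \tag{1}$$

The conditional quantiles are $Q(\alpha)=\inf\{y:F(y\mid X)\ge\alpha\}$, $0<\alpha<1$. We do not use smoothness of $\beta(y)$ in $y$.

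## 3. Estimating Coefficients and Quantiles

For a truncation level $p$, let $V=(\xi_0,\dots,\xi_p)$ and $\beta^p(y)=(\beta_0(y),\dots,\beta_p(y))$, and let $V_i$ and $Z_i(y)$ refer to subject $i$. As in the original theorem, the scores are treated as known. The Bernoulli loss is

$$\rho(t,z)=-z\log h(t)-(1-z)\log\{1-h(t)\}\ \ge 0,$$

and its sample and population averages are

$$L_{n,y}(b)=\frac1n\sum_{i=1}^n\rho(b\cdot V_i,Z_i(y)),\qquad L_y(b)=E\rho(b\cdot V,Z(y)).$$

For $y$ in a bounded interval $I$ with endpoints $q_1\le q_2$, the estimates are

$$\hat\beta^p(y)\in\arg\min_{b\in B_p}L_{n,y}(b),\qquad \hat F(y\mid X)=h(\hat\beta^p(y)\cdot V). \tag{2}$$

Chen and Müller define the estimator with $B_p=\mathbb R^{p+1}$ and use a compact set in their proof. We allow any closed convex $B_p\subset\mathbb R^{p+1}$ containing $\beta^p(y)$ for all $y\in I$. They extend $\hat F$ by 0 to the left of the fitting range and by 1 to its right. With fitting range $I$, inversion then gives

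$$\hat Q(\alpha)=\inf\big(\{y\in(q_1,q_2):\hat F(y\mid X)\ge\alpha\}\cup\{q_2\}\big). \tag{3}$$

The minimizer in (2) is selected as a measurable function of the $V_i$ and $Z_i(y)$, so it is right-continuous in $y$. Under (A.1) below, so is $\beta_k(y)=E\{g(F(y\mid X))\xi_k\}/E\xi_k^2$ on $I$. Suprema of estimation errors over $I$ are therefore measurable.

## 4. Asymptotic Properties

We work under the five conditions of Chen and Müller (2012), with their numbering.

(A.1) For some $\zeta>0$, almost surely $\zeta\le F(y\mid X)\le1-\zeta$ for all $y\in I$.

(A.2) $\sup_t|h'(t)|\le C$.

(A.3) The scores $\xi_1,\xi_2,\dots$ are independent.

Independence is used only once, to transfer the bounds in (A.1) to the truncated predictor.

(A.4) For each $p$ there is $\gamma_p>0$ such that, for all $y\in I$, the eigenvalues of the Hessian of $L_y$ are at least $\gamma_p$ on $B_p$.

The original condition does not specify where the Hessian is evaluated, and is described as curvature around the optimum. The remark following our proof shows that a ball of fixed radius around the optimum suffices. This matters for the logit link, for which $L_y$ grows only linearly.

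(A.5) With $\tau_p^2=\sup_{y\in I}\sum_{k>p}\beta_k(y)^2$, one has $\tau_p\to0$ and $\tau_p/\gamma_p\to0$.

**Theorem.** *Under (A.1)–(A.5), there is a deterministic sequence $p(n)\to\infty$ such that, with probability one, the minimum in (2) is attained for all $y\in I$ when $n$ is large, and*

$$\Delta_n=\sup_{y\in I}|\hat F(y\mid X)-F(y\mid X)|\to0 .$$

*Moreover, for every $0<\alpha<1$, $\hat Q(\alpha)\to Q(\alpha)$ almost surely on the event that*

$$Q(\alpha)\in[q_1,q_2]\quad\text{and}\quad F(y\mid X)>\alpha\ \text{ for all }y>Q(\alpha). \tag{4}$$

*If the conditions hold on every bounded interval, then $I$ can be allowed to grow with $n$ so that the first requirement in (4) is unnecessary.*

The original theorem asserts convergence in probability and states the quantile conclusion without (4). In that unqualified form the quantile conclusion is false, as Section 5 shows.

The next result is not needed for the Theorem. It shows that for the usual links, including logit and probit, the interpretation of (A.4) is immaterial.

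**Proposition.** *Let $g$ be continuously differentiable. Under (A.1)–(A.3) and $\tau_p\to0$, there is a deterministic sequence $p(n)\to\infty$ such that $\Delta_n\to0$ in probability, and $\hat Q(\alpha)\to Q(\alpha)$ in probability on the event (4).*

## 5. Discussion

Our proof involves one link function and one minimization problem. The induced links, the comparison of two expected likelihoods and the uniform law of large numbers for the likelihood are all dispensed with. The only probabilistic input about the sample is the convergence of its empirical distribution function, which involves neither the link nor the coefficients.

This also avoids two delicate points in the original argument. Jennrich's theorem requires a compact parameter set and continuity in all parameters, whereas the minimization may be unrestricted and $Z(y)$ jumps. In addition, the comparison of expected likelihoods treats the loss as Lipschitz in the fitted probability at arbitrary coefficients, although it is Lipschitz only away from 0 and 1. We bound fitted probabilities only at $\beta^p(y)$.

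Neither requirement in (4) can be omitted. The first is needed because (3) takes values in $[q_1,q_2]$. For the second, let $X$ be Gaussian, let $h=\Phi$ be the standard normal distribution function, and take $B_p=\mathbb R^{p+1}$. Let $Y$ be independent of $X$, with a smooth distribution function that takes values in $(0,1)$ and equals $1/2$ exactly on $I=[0,1]$. Then $Q(1/2)=0$ and $\tau_p=0$. On $I$ we have $L_y(b)=E\psi(b\cdot V)$, where $\psi(t)=-\frac12\log\{\Phi(t)\Phi(-t)\}$. The function $\psi''$ is positive and continuous and tends to $1/2$ at $\pm\infty$. Hence (A.1)–(A.5) hold.

In this example no response falls in $I$, so the criterion is the same for all $y\in I$. Fix any $n,p\ge1$ and condition on the existence of a minimizer $\hat\beta$. Almost surely it is unique, by strict convexity, and non-zero, since $\sum_i\{1-2Z_i(y)\}V_i\ne0$. Replacing every $Z_i(y)$ by $1-Z_i(y)$ preserves the law of the binary data and changes the sign of $\hat\beta$. For a new predictor, therefore, $\hat\beta\cdot V<0$ with probability $1/2$. On that event $\hat Q(1/2)=1$, so the estimate is inconsistent.

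Our results share the limitations of the original theorem. They do not cover estimated scores, and $p(n)$ depends on the underlying law. Condition (A.1) is also restrictive: for Gaussian predictors it forces the slopes to vanish on $I$.

## Appendix: Auxiliary results and proofs

We use two classical facts.

- *Glivenko–Cantelli theorem.* The empirical distribution function of i.i.d. random vectors with any law converges uniformly to their distribution function, almost surely (see Kiefer, 1961).
- *Skorokhod's representation.* If probability laws $P_n$ on $\mathbb R^d$ converge weakly to $P$, there are random vectors with laws $P_n$ that converge almost surely to one with law $P$ (Billingsley, 1999, Theorem 6.7).

Assume (A.1)–(A.3) and fix $p$. Let $D(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$. From $\log x\le x-1$ we get $0\le D(s,t)\le(s-t)^2/\{t(1-t)\}$. For $y\in I$, the Kullback–Leibler risk

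$$K_y(b)=E\,D\big(F(y\mid X),h(b\cdot V)\big)\ \ge0$$

differs from $L_y(b)$ by a finite constant that does not depend on $b$.

By (A.3), $\beta^p(y)\cdot V=E\{\beta(y)\cdot\xi\mid V\}$, which lies in $[g(\zeta),g(1-\zeta)]$ by (A.1). Writing $S$ for the support of $V$, we obtain

$$\zeta\le h(\beta^p(y)\cdot v)\le1-\zeta\qquad\text{for all }y\in I,\ v\in S. \tag{5}$$

The upper bound for $D$ and (A.2) now give

$$K_y(\beta^p(y))\le\frac{C^2}{\zeta^2}\sum_{k>p}\lambda_k\beta_k(y)^2\le\frac{C^2}{\zeta^2}\lambda_{p+1}\tau_p^2=:\kappa_p. \tag{6}$$

Every minimizer in (2) belongs to the non-empty closed set

$$A_n(y)=\{b\in B_p:L_{n,y}(b)\le L_{n,y}(\beta^p(y))\}.$$

**Lemma.** *Under (A.1)–(A.3), for fixed $p$, the following holds with probability one. Any sequence $y_n\in I$, $b_n\in A_n(y_n)$, indexed by infinitely many $n$, has a subsequence along which $b_n$ converges to some $b\in B_p$ and $\limsup K_{y_n}(b)\le\kappa_p$.*

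*Proof.* Fix a data sequence for which all $V_i\in S$ and the Glivenko–Cantelli theorem holds for $(V_i,Y_i)$. The vectors $a_n=\beta^p(y_n)$ are bounded, by (5) and the positive definiteness of $EVV^T$. Pass to a subsequence on which $a_n\to a$ and $y_n$ is monotone. Then $Z(y_n)$ converges pointwise to an indicator $Z$, and $\zeta\le E(Z\mid V)\le1-\zeta$. Put $L(c)=E\rho(c\cdot V,Z)$.

By Glivenko–Cantelli, the empirical distribution function of $(V_i,Z_i(y_n))$, $i\le n$, differs by $o(1)$ from the distribution function of $(V,Z(y_n))$. It therefore converges to that of $(V,Z)$. Represent these empirical laws and their limit by vectors $(V_n',Z_n')\to(V',Z')$ almost surely. Fatou's lemma, the definition of $A_n(y_n)$, and bounded convergence with (5) yield

$$E\liminf\rho(b_n\cdot V_n',Z_n')\le\liminf L_{n,y_n}(b_n)\le\lim L_{n,y_n}(a_n)=L(a)<\infty. \tag{7}$$

The same holds along any further subsequence.

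Suppose that $\|b_n\|\to\infty$ and $b_n/\|b_n\|\to u$ along a subsequence. Then the loss on the left of (7) tends to infinity on the event $\{(1-2Z')\,u\cdot V'>0\}$. This event has probability at least $\zeta P(u\cdot V\ne0)>0$, a contradiction. We may therefore assume $b_n\to b\in B_p$, and (7) gives $L(b)\le L(a)$.

Finally, $\rho(b\cdot V,0)+\rho(b\cdot V,1)$ has mean at most $L(b)/\zeta<\infty$. By dominated convergence and (5),

$$K_{y_n}(b)-K_{y_n}(a_n)=L_{y_n}(b)-L_{y_n}(a_n)\to L(b)-L(a)\le0,$$

and the claim follows from (6). ∎

### Proof of the Theorem.

By (A.4), for $a,b\in B_p$ and $y\in I$,

$$\frac{\gamma_p}{4}\|b-a\|^2\le K_y(a)+K_y(b)-2K_y\Big(\frac{a+b}2\Big)\le K_y(a)+K_y(b). \tag{8}$$

Apply this with $y=y_n$, $a=\beta^p(y_n)$ and the limit $b$ from the Lemma, and use (6). Since the sequences in the Lemma are arbitrary, almost surely

$$\limsup_{n\to\infty}\ \sup_{y\in I}\ \sup_{b\in A_n(y)}\|b-\beta^p(y)\|^2\le\frac{8\kappa_p}{\gamma_p}. \tag{9}$$

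The Lemma also shows that the sets $A_n(y)$, $y\in I$, are all bounded for large $n$, so the minima in (2) are then attained.

Let $e_{n,p}=\sup_{y\in I}\|\hat\beta^p(y)-\beta(y)\|$, with $e_{n,p}=\infty$ if some minimum is not attained. By (9), almost surely

$$\limsup_{n\to\infty}e_{n,p}\le\epsilon_p:=\tau_p+(8\kappa_p/\gamma_p)^{1/2},$$

and $\epsilon_p\to0$ by (A.5). Choose $n_1<n_2<\cdots$ such that $P(\sup_{n\ge n_p}e_{n,p}>\epsilon_p+1/p)\le2^{-p}$, and set $p(n)=p$ for $n_p\le n<n_{p+1}$. By (A.2), the Cauchy–Schwarz inequality and the Borel–Cantelli lemma,

$$\Delta_n\le C\|\xi\|\,e_{n,p(n)}\to0\quad\text{almost surely.}$$

For the quantiles, let $\Pi$ be the projection of $\mathbb R$ onto $[q_1,q_2]$. Once $\Delta_n<\min(\alpha,1-\alpha)$, definition (3) gives

$$\Pi Q(\alpha-\Delta_n)\le\hat Q(\alpha)\le\Pi Q(\alpha+\Delta_n). \tag{10}$$

On the event (4), $Q$ is continuous at $\alpha$ and $\Pi Q(\alpha)=Q(\alpha)$, so $\hat Q(\alpha)\to Q(\alpha)$.

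For the last assertion, pair each interval $[-m,m]$ with a level $p_m\ge m$ for which its bound $\epsilon_{p_m}$ is at most $1/m$. Then make the same choice of sample sizes along these pairs. ∎

**Remark.** Suppose that the bound in (A.4) holds only within a fixed distance $r>0$ of a point $a=a_p(y)$, which is either $\beta^p(y)$ or a minimizer of $L_y$ on $B_p$. In both cases $K_y(a)\le\kappa_p$. The function $t\mapsto D(s,h(t))$ first decreases and then increases, so $K_y(c)\le K_y(a)+K_y(b)$ for $c$ on the segment from $a$ to $b$. Applying (8) to $a$ and the point $c$ at distance $\min(\|b-a\|,r)$ from $a$ gives

$$\frac{\gamma_p}4\min(\|b-a\|,r)^2\le K_y(b)+2\kappa_p,\qquad b\in B_p.$$

Use this both for the limit in the Lemma and for $\beta^p(y_n)$. For $p$ so large that $12\kappa_p/\gamma_p<r^2$, it yields (9) with 48 in place of 8. The rest of the proof is unchanged.

### Proof of the Proposition.

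Since $g$ is increasing and locally Lipschitz, there is $c>0$ such that $|h(t)-h(s)|\ge c\min(|t-s|,1)$ whenever $h(s)\in[\zeta,1-\zeta]$. Combine this with (5), (6) and Pinsker's inequality $D(s,t)\ge2(s-t)^2$. For $u=b-\beta^p(y)$ we get

$$c^2E\min\{(u\cdot V)^2,1\}\le E\{h(b\cdot V)-h(\beta^p(y)\cdot V)\}^2\le K_y(b)+\kappa_p.$$

Put $\delta_p=2\kappa_p/c^2+\lambda_{p+1}$ and

$$U_p=\{u\in\mathbb R^{p+1}:E\min\{(u\cdot V)^2,1\}\le\delta_p\}.$$

By the Lemma, for fixed $p$, almost surely the minimizers eventually exist and

$$d_{n,p}=\sup_{y\in I}\operatorname{dist}\big(\hat\beta^p(y)-\beta^p(y),U_p\big)\to0.$$

As before, choose $p=p(n)\to\infty$ with $d_{n,p(n)}\to0$ almost surely. We have

$$\Delta_n\le C\|\xi\|(d_{n,p}+\tau_p)+C\sup_{u\in U_p}|u\cdot V|.$$

The eigenvalues are non-increasing and summable, so $p\delta_p=O(p\lambda_{p+1})\to0$. It therefore suffices to prove

$$P\Big(\sup_{u\in U_p}|u\cdot V|>\epsilon\Big)\le\frac{8(p+1)\delta_p}{\epsilon^2},\qquad0<\epsilon\le1. \tag{11}$$

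We use a population version of the leverage argument of Clarkson *et al.* (2019, Section 2.1). Let $N=\lfloor\epsilon^2/(2\delta_p)\rfloor$ and let $W_0,\dots,W_N$ be independent copies of $V$. Let $H$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the space of vectors $(u\cdot W_0,\dots,u\cdot W_N)$, $u\in\mathbb R^{p+1}$. Its trace is at most $p+1$, so symmetry and Markov's inequality give

$$P(H_{00}>1/2)\le\frac{2(p+1)}{N+1}\le\frac{4(p+1)\delta_p}{\epsilon^2}.$$

Now condition on a value of $W_0$ for which $|u\cdot W_0|>\epsilon$ for some $u\in U_p$, and fix such a $u$. By Markov's inequality, $\sum_{j=1}^N\min\{(u\cdot W_j)^2,1\}<\epsilon^2$ with probability at least $1/2$. In that case no term is truncated, so $w=(u\cdot W_0,\dots,u\cdot W_N)$ satisfies $\|w\|^2<2w_0^2$. Since $Hw=w$, the Cauchy–Schwarz inequality gives $w_0^2\le H_{00}\|w\|^2$, whence $H_{00}>1/2$.

The left side of (11) is thus at most $2P(H_{00}>1/2)$, which proves (11). The quantile assertion follows from (10). ∎
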